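# A note on the minimal penalty for order selection under multivariate Student's $t$ linear cluster-weighted models

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines the penalty needed to select the order of a Student's $t$ linear cluster-weighted model consistently. The model is correctly specified, the component parameters lie in a fixed compact set, the weights are unrestricted and the order is bounded. Under a generic rank condition on the true slopes, each superfluous component raises the maximised log-likelihood by $(c^*+o_P(1))\ln n$, for an explicit $c^*>0$. In this setting AIC asymptotically selects the largest order allowed, and BIC is consistent in all dimensions if and only if the lower bound on the degrees of freedom is at least $1/2$. For Gaussian cluster-weighted models and ordinary $t$ mixtures under the same bounds, the gain is $o_P(\ln n)$.

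Keywords: Mixture model; Information criterion; Likelihood ratio; Leverage point

## 1 Introduction

A cluster-weighted model describes a population made up of unobserved groups. Each group has its own distribution of the covariates and its own regression of the responses on them. The number of groups, called the order, is seldom known, and is usually chosen by penalising the maximised log-likelihood.

These models originate with Gershenfeld (1997). Versions based on Student's $t$ distributions are developed in Ingrassia et al. (2012, 2014), and multivariate Gaussian responses are treated in Dang et al. (2017). Galimberti and Soffritti (2020) prove consistency of the maximum likelihood (ML) estimator for both families. They assume a compact parameter space, degrees of freedom greater than two and a known order.

General results on mixtures suggest that a small penalty should be enough to remove the last assumption. Under moment conditions on density ratios, Keribin (2000) shows that any penalty which diverges and is $o(n)$ selects the order consistently, where $n$ is the sample size. For location mixtures with bounded parameters, again under moment conditions, Gassiat and van Handel (2013) find that the minimal penalty for almost sure consistency has order $\ln\ln n$. Nguyen and Nguyen (2025) replace such conditions by integrable envelopes. They obtain an $O_P(\ln n)$ bound for the log-likelihood ratio, which covers penalties slightly heavier than that of BIC. The classical examples of divergent likelihood ratios involve unbounded parameters: normal means in Hartigan (1985) and Liu and Shao (2004), and network weights in Fukumizu (2003), who obtains a lower bound of order $\ln n$.

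This note shows that Student's $t$ cluster-weighted models generically need a penalty of order $\ln n$, even when every component obeys the bounds of Galimberti and Soffritti (2020). No lower bound is placed on the mixing weights. Suppose there are $p$ covariates and $q$ responses. Let $\omega$ be the lower bound on the degrees of freedom, and let $s$ be the smallest sum of the two degrees of freedom of a true component. Under a rank condition that holds for almost every true parameter, the minimal penalty per component is $c^*\ln n$, where
$$
c^*=\frac{pq}{s+q}\left(1+\frac{(q-\omega)_+}{s}\right). \tag{1}
$$
The cause is leverage. A component of an ordinary $t$ mixture with bounded location cannot be centred on remote observations, whereas a regression hyperplane with bounded slope can pass through them.

Section 2 defines the models and states the conditions. Section 3 treats Gaussian models, which serve as a benchmark. Section 4 gives the results for Student's $t$ models. The three theorems are proved in the Supplementary Material.

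## 2 Linear cluster-weighted models

Write $z=(x,y)\in\mathbb R^p\times\mathbb R^q$, with $p,q\ge1$. Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the operator norm. The $l$-variate Gaussian and Student's $t$ densities are denoted by $\phi_l$ and $h_l$.

**Definition 1.** *A Gaussian component has parameter $\vartheta=(B,\mu,\Sigma,\lambda,\Gamma)$ and density*
$$\varphi_\vartheta(z)=\phi_p(x;\mu,\Sigma)\,\phi_q(y;\lambda+Bx,\Gamma).$$

**Definition 2.** *A Student's $t$ component has parameter $\vartheta=(B,\mu,\Sigma,\lambda,\Gamma,\nu,\kappa)$ and density*
$$\varphi_\vartheta(z)=h_p(x;\mu,\Sigma,\nu)\,h_q(y;\lambda+Bx,\Gamma,\kappa).$$

**Definition 3.** *In either family, the model of order $G$ consists of the densities $f_\psi=\sum_{k=1}^G\pi_k\varphi_{\vartheta_k}$, where $\psi=(\pi_k,\vartheta_k)_{k\le G}$, $\pi_k\ge0$, $\sum_k\pi_k=1$ and $\vartheta_k\in\Theta$.*

The compact convex set $\Theta$ is defined by the following conditions. All constants are positive and finite, and (A3) is void for Gaussian components.

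- **(A1)** $\|B\|\le\rho$, $|\mu|\le\rho_1$ and $|\lambda|\le\rho_2$.
- **(A2)** The eigenvalues of $\Sigma$ lie in $[a_1,b_1]$ and those of $\Gamma$ in $[a_2,b_2]$.
- **(A3)** $\nu,\kappa\in[\omega,\tau]$, where $\omega<\tau$.

For $\omega>2$ these are conditions (C1)–(C5) and (C7) of Galimberti and Soffritti (2020). The data satisfy the next condition.

- **(A4)** $Z_1,\dots,Z_n$ are i.i.d. with density $f_0=\sum_{g=1}^{G_0}\pi_g^0\varphi_{\vartheta_g^0}$, where the weights are positive and the $\vartheta_g^0\in\Theta$ are distinct.

For a non-negative function $f$, put
$$
L(f)=\sum_{i=1}^n\ln\frac{f(Z_i)}{f_0(Z_i)},\qquad H^2(f)=\int(\sqrt f-\sqrt{f_0})^2 .
$$
Let $\Lambda_G$ be the maximum of $L$ over the model of order $G$.

**Definition 4.** *Fix $\bar G>G_0$ and a non-negative sequence $\mathrm{pen}_n=o(n)$. The selected order $\hat G$ is a maximiser of $\Lambda_G-G\,\mathrm{pen}_n$ over $1\le G\le\bar G$.*

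The term of $\Lambda_G$ involving $f_0$ does not depend on $G$, so $\hat G$ is computable from the data. No separate identifiability assumption is needed.

**Lemma 1.** *In either family, distinct component densities are linearly independent.*

*Proof.* Finite mixtures of multivariate Gaussian densities are identifiable, and identifiability is equivalent to linear independence (Yakowitz and Spragins, 1968). Finite mixtures of multivariate $t$ densities with varying location, scatter and degrees of freedom are also identifiable (Holzmann et al., 2006).

In a vanishing linear combination of components, group the terms by their regression parameters. For almost every $x$, different groups have different conditional densities of $y$. Hence the combination of covariate densities within each group vanishes, and so do its coefficients. $\square$

## 3 Order selection under Gaussian models

**Theorem 1.** *For the Gaussian model under (A1), (A2) and (A4), $\Lambda_G=o_P(\ln n)$ for each fixed $G\ge G_0$. The same holds for correctly specified mixtures of the densities $h_p(x;\mu,\Sigma,\nu)$, with $\mu,\Sigma,\nu$ restricted as in (A1)–(A3).*

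The following standard fact deals with orders that are too small.

**Lemma 2.** *Assume (A1)–(A4), for either family. If $G<G_0$, there is $c>0$ such that $P(\Lambda_G\le-cn)\to1$. The ML estimator of order $G_0$ is consistent up to relabelling.*

*Proof.* By Lemma 1 and compactness, $H(f_\psi)$ is bounded away from zero when $G<G_0$. When $G=G_0$, it is bounded away from zero outside any neighbourhood of the relabellings of the true parameter. Now apply Lemma A.1 of the Supplementary Material. $\square$

**Corollary 1.** *For the Gaussian model under (A1), (A2) and (A4), $P(\hat G=G_0)\to1$ whenever $\liminf\mathrm{pen}_n/\ln n>0$.*

*Proof.* Theorem 1 excludes the orders above $G_0$, and Lemma 2 those below it. $\square$

## 4 Order selection under Student's $t$ models

Let $s=\min_g(\nu_g^0+\kappa_g^0)$ and $S=s+q$, and define $c^*$ by (1). The lower bound holds at every true parameter.

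**Theorem 2.** *For the Student's $t$ model under (A1)–(A4), and each fixed $G>G_0$,*
$$\Lambda_G\ge(G-G_0)\,c^*\ln n-o_P(\ln n).$$

The matching upper bound uses one more condition, which concerns the true parameter only.

- **(A5)** $B_g^0-B_{g'}^0$ has rank $\min(p,q)$ whenever $\nu_g^0\ne\nu_{g'}^0$.

This holds outside a closed set of Lebesgue measure zero. It also holds whenever $G_0=1$, or the $\nu_g^0$ are all equal.

**Theorem 3.** *For the Student's $t$ model under (A1)–(A4), and each fixed $G\ge G_0$, one has $\Lambda_G\le G\,c^*\ln n+o_P(\ln n)$. If (A5) also holds, then*
$$
\frac{\Lambda_G}{\ln n}\xrightarrow{\,p\,}(G-G_0)\,c^*. \tag{2}
$$

Thus $\Lambda_G$ has exact order $\ln n$ whenever $G>G_0$. The constant is not determined here when (A5) fails.

The form of $c^*$ reflects two ways of using a superfluous component. Away from the true hyperplanes, a band of unit width around $y=Bx$ contains about $nr^{-S}$ observations at distance of order $r$. At $r=n^{1/S}$ there are about $r^{pq}$ essentially different bands, and choosing the best one gains $(pq/S)\ln n$. When $q>\omega$, it is better to pass the hyperplane through $p$ isolated observations at distance $n^{1/s}$.

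**Corollary 2.** *Consider the Student's $t$ model under (A1)–(A5).*

*(i) If $\liminf\mathrm{pen}_n/\ln n>c^*$, then $P(\hat G=G_0)\to1$, and the ML estimator of order $\hat G$ is consistent up to relabelling.*

*(ii) If $\limsup\mathrm{pen}_n/\ln n<c^*$, then $P(\hat G=\bar G)\to1$.*

*Proof.* Combine (2) with Lemma 2. $\square$

Part (ii) covers AIC and every penalty of order $\ln\ln n$. BIC (Schwarz, 1978) uses $\mathrm{pen}_n=(d/2)\ln n$, where $d=3+(p+q)(p+q+3)/2$ is the number of parameters added with each component.

**Corollary 3.** *Consider BIC for the Student's $t$ model under (A1)–(A3).*

*(i) If $\omega\ge1/2$, then $P(\hat G=G_0)\to1$ for all $p,q$ and all true parameters satisfying (A4) and (A5).*

*(ii) If $\omega<1/2$ and $p=q$ is sufficiently large, then for each $G_0$ there is a non-empty open set of such parameters at which $P(\hat G=\bar G)\to1$.*

*Proof.* Write $c^*=(pq/s)\max(s,S-\omega)/S$. If $\omega\ge1/2$, then $s\ge1$, so $c^*<pq\le(p+q)^2/4<d/2$.

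If $\omega<1/2$, fix $s_1\in(2\omega,1)$. For $s=s_1$ and $p=q\to\infty$, one has $c^*/p^2\to1/s_1>1$, whereas $d/(2p^2)\to1$. Since $c^*$ decreases in $s$, it exceeds $d/2$ for large $p$ and all $s<s_1$. Apply Corollary 2 to the parameters with $s<s_1$ and slope differences of full rank. $\square$

In particular, under (A5), BIC is consistent within the bounds of Galimberti and Soffritti (2020). For very heavy tails it fails even when $p=q=1$. For example, $G_0=1$, $\nu_1^0=\kappa_1^0=0.1$ and $\omega=0.05$ give $c^*\approx4.79$, while $d/2=4$.

Finally, when $\omega>q+1$, bounds (A.1) and (A.2) below give integrable envelopes for $\varphi_\vartheta$ and its gradient. The model then satisfies the assumptions of Nguyen and Nguyen (2025). Hence the order $\ln n$ in their Lemma 7 cannot be reduced under those assumptions.

---

# Supplementary material

## A Some results about component densities and likelihood ratios

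Put $\langle u\rangle=1+|u|$ and $\eta=1/\ln n$, and let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$. All statements concern large $n$, and "w.h.p." means with probability tending to one. Unmarked $P$ and $E$ refer to $f_0$.

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $z$ or the fitted parameter. They may depend on a small fixed $\varepsilon>0$. The constant in an exponent $O(\varepsilon)$ does not.

For Student's $t$ components write $\vartheta=(B,\xi)$. Uniformly on $\Theta$, even with $\rho$ replaced by $\rho+1$,
$$
\varphi_\vartheta(z)\asymp\langle x\rangle^{-p-\nu}\langle y-Bx\rangle^{-q-\kappa}. \tag{A.1}
$$
Differentiating $\ln\varphi_\vartheta$ shows that each derivative of order $j$ in $B$ and order $l$ in $\xi$ satisfies
$$
|\partial_B^j\partial_\xi^l\varphi_\vartheta(z)|\lesssim\varphi_\vartheta(z)\left(\frac{|x|}{\langle y-Bx\rangle}\right)^{j}(1+\ln\langle z\rangle)^l. \tag{A.2}
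$$
Chernoff's inequality will be used in the form
$$
P\Big(\sum_iu(Z_i)\ge t\Big)\le(e\,nEu/t)^t\qquad(0\le u\le1,\ t>0). \tag{A.3}
$$
Let $\mathcal Z=\{|z|\le n^{3/\omega}\}$ for $t$ components and $\mathcal Z=\{|z|\le\ln n\}$ for Gaussian ones. Every component gives mass $O(n^{-3})$ to $\mathcal Z^c$.

**Lemma A.1.** *For each $G$ there are a constant $K$ and a deterministic set $\mathcal G$ of at most $n^K$ parameters such that, w.h.p.:*

*(i) all observations lie in $\mathcal Z$;*

*(ii) each $\psi$ is within $1/n$ of some $\psi'\in\mathcal G$ with $L(f_\psi)\le L(f_{\psi'})+1$;*

*(iii) $L(f_\psi)\le(2K+2)\ln n-nH^2(f_\psi)$ for all $\psi\in\mathcal G$.*

*Proof.* Part (i) is immediate. On $\mathcal Z$, the gradient of $\ln\varphi_\vartheta$ is bounded by a power of $n$. Replace $\pi_k$ by $(1-n^{-2})\pi_k+n^{-2}/G$, and round all parameters to a net whose mesh is a sufficiently high power of $1/n$. This gives $f_\psi\le(1+1/n)f_{\psi'}$ on $\mathcal Z$, hence (ii). Part (iii) follows from $Ee^{L(f)/2}\le e^{-nH^2(f)/2}$, Markov's inequality and a union bound. $\square$

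Put $\mathcal G^*=\{\psi\in\mathcal G:nH^2(f_\psi)\le(2K+3)\ln n\}$. For $G\ge G_0$ we have $\Lambda_G\ge0$, so w.h.p.
$$
\Lambda_G\le1+\max_{\psi\in\mathcal G^*}L(f_\psi). \tag{A.4}
$$
By Lemma 1 and compactness, the mixing measures of the elements of $\mathcal G^*$ converge weakly to the true one, uniformly over $\mathcal G^*$. After relabelling we may therefore assume that, uniformly,
$$
\pi_g\ge c\quad\text{and}\quad\vartheta_g\to\vartheta_g^0\qquad(g\le G_0). \tag{A.5}
$$

The next proof adapts the volume argument that Blum and Kalai (1999) gave for the universal portfolio of Cover (1991).

**Lemma A.2.** *Fix $A,D,K'$. Let $V\ni f_0$ be a linear space of integrable functions of dimension at most $D$. Let $\mathcal K$ be the set of probability densities $f\in V$ with $nH^2(f)\le A\ln n$. Define $L'$ like $L$, using a fixed subset of the observations. Then*
$$P\Big(\sup_{\mathcal K}L'>t\Big)\le C(\ln n)^De^{-t}\qquad\text{for all }t\le K'\ln n,$$
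*where $C$ depends only on $A,D,K'$.*

*Proof.* Identify functions that are equal almost everywhere. The set $\mathcal K$ is compact and convex, and contains $f_0$. Let $\Pi$ be the uniform distribution on $\mathcal K$ within its affine hull. Put $f^\circ=(f+f_0)/2$ and
$$Y_1=\int e^{L'(f)}\,d\Pi(f),\qquad Y_2=\int e^{-L'(f^\circ)}\,d\Pi(f).$$
Then $EY_1=1$. Also $EY_2\le n^A$, because
$$\int\frac{f_0^2}{f^\circ}=1+\int\frac{(f-f_0)^2}{2(f+f_0)}\le1+H^2(f).$$

For $\hat f\in\mathcal K$, the map $f\mapsto(1-\eta)\hat f+\eta f^\circ$ sends $\mathcal K$ into itself, with Jacobian at least $(\eta/2)^D$. Concavity of $L'$ and Jensen's inequality give
$$Y_1\ge(\eta/2)^De^{(1-\eta)L'(\hat f)}\,Y_2^{-\eta}.$$
By Hölder's inequality,
$$E\exp\Big(\frac{1-\eta}{1+\eta}\sup_{\mathcal K}L'\Big)\le(2/\eta)^D(EY_1)^{\frac1{1+\eta}}(EY_2)^{\frac\eta{1+\eta}}\le e^A(2\ln n)^D.$$
Markov's inequality gives the claim for $0\le t\le K'\ln n$, since $\eta t\le K'$. For $t<0$ it is trivial. $\square$

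## B Proof of Theorem 1

For Gaussian components and for ordinary $t$ densities, every parameter derivative of order $j$ is $\lesssim(\ln n)^{2j}\varphi_\vartheta$ on $\mathcal Z$. Lemma A.1 holds for ordinary $t$ mixtures with the same proof.

Take an $n^{-\varepsilon}$-net of $\Theta$ with $n^{O(\varepsilon)}$ points. Expand each component about its nearest net point, to a fixed degree greater than $3/\varepsilon$. The relative error on $\mathcal Z$ is at most $n^{-2}$. After multiplying by $1+2n^{-2}$, we obtain for each $\psi\in\mathcal G^*$ a function $f^T$ with
$$f_\psi1_{\mathcal Z}\le f^T\le(1+1/n)f_\psi1_{\mathcal Z}.$$
It lies in one of $n^{O(\varepsilon)}$ linear spaces of bounded dimension, to each of which we adjoin $f_0$.

The density $\bar f=f^T/\int f^T$ satisfies $nH^2(\bar f)\lesssim\ln n$, and $L(f_\psi)\le L(\bar f)+1$ when the sample lies in $\mathcal Z$. Lemma A.2, a union bound and (A.4) give $\Lambda_G\le O(\varepsilon)\ln n$ w.h.p. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

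## C Proof of Theorem 2

Put $m=G-G_0$ and $\beta=\omega/(S-\omega)$. Since $S>2\omega$, we have $0<\beta<1$. We give two constructions, one for each term in
$$c^*=\max\Big\{\frac{pq}{S},\ \frac{pq(S-\omega)}{sS}\Big\}.$$

### C.1 Preliminary estimates

Let $\varphi_B$ be the component with slope $B$ and with $\mu=0$, $\lambda=0$, $\Sigma=a_1I$, $\Gamma=a_2I$, $\nu=\omega$, $\kappa=\tau$. Denote its law by $P_B$, and put $w_B=\varphi_B/f_0$. The density $(f_0+\sum_{k\le m}\pi_k\varphi_{B_k})/(1+\sum_k\pi_k)$ belongs to the model, so
$$
\Lambda_G\ge\sum_i\ln\Big(1+\sum_k\pi_kw_{B_k}(Z_i)\Big)-n\sum_k\pi_k. \tag{C.1}
$$

Bound $f_0$ below by a true component with $\nu_g^0+\kappa_g^0=s$. Using (A.1), $\kappa_g^0\le\tau$ and $\langle y-B_g^0x\rangle\lesssim\max(\langle x\rangle,\langle y-Bx\rangle)$, we get
$$
w_B(z)\lesssim\frac{\langle x\rangle^{S-\omega}}{\min(\langle x\rangle,\langle y-Bx\rangle)}. \tag{C.2}
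$$
Thus $P_B(w_B>t)\lesssim t^{-\beta}$ for all $t>0$. Changing measure to $P_B$ gives, for $\pi,M>0$,
$$
E(\pi w_B-M)_+\lesssim\pi^{1+\beta}M^{-\beta},\qquad E[\pi w_B\ln(1+\pi w_B)]\lesssim\pi^{1+\beta}. \tag{C.3}
$$

Choose $B^*$ with $\|B^*\|<\rho$ and $(B^*-B_g^0)e_j\ne0$ for all $g,j$. Let $W_1,\dots,W_p$ be small disjoint balls centred at the points $(e_j,B^*e_j)$. By (A.1), for $r\ge1$,
$$
f_0\asymp r^{-p-S}\ \text{ on }rW_j,\qquad w_B\asymp r^{S-\omega}\ \text{ on }rW_j\cap\{|y-Bx|\le C\}. \tag{C.4}
$$
For $B$ in a small ball $\mathcal B$ of admissible slopes around $B^*$, and for large $r$, the last set has volume $\asymp r^p$. Therefore
$$
P(w_B\ge t)\gtrsim t^{-1-\beta}\qquad(t\ge1,\ B\in\mathcal B). \tag{C.5}
$$

### C.2 Choosing among many bands

The use of many nearly orthogonal alternatives follows Hartigan (1985) and Fukumizu (2003). The constant is obtained by the truncated second moment method (see Ingster and Suslina, 2003).

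Fix $\varepsilon\in(0,1/4)$, and put $R=n^{1/S}$ and $M=(\ln n)^{1/4}$. From an $R^{\varepsilon-1}$-separated subset of $\mathcal B$, select disjoint sets $\mathcal B_1,\dots,\mathcal B_m$, each with $N\asymp R^{(1-\varepsilon)pq}$ elements.

*Choice of weights.* Let $v=\min(\pi w_B,M)$ and $\bar v=Ev\le\pi$. Let $Q$ be the law with density $f_0(1+v)/(1+\bar v)$. With $\Psi(u)=(1+u)\ln(1+u)-u$, its Kullback–Leibler divergence is
$$\mathrm{KL}(Q\|P)=\frac{E\Psi(v)-\Psi(\bar v)}{1+\bar v}.$$
We have $\Psi(1)1\{u\ge1\}\le\Psi(u)\le u\ln(1+u)$ and $\Psi(\bar v)\le\pi^2$. By (C.3) and (C.5), the divergence is $\asymp\pi^{1+\beta}$ for small $\pi$, uniformly in $B\in\mathcal B$ and $n$. By continuity, there is $\pi_B$ with
$$n\,\mathrm{KL}(Q\|P)=(1-2\varepsilon)\ln N,\qquad n\pi_B^{1+\beta}\asymp\ln n.$$
Write $v_B,\bar v_B,Q_B$ for the corresponding objects. Up to powers of $\ln n$, $\pi_B$ equals $R^{\omega-S}$ and $n\pi_B$ equals $R^\omega$.

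*Overlaps.* We claim that distinct selected slopes satisfy
$$
nE[v_Bv_{B'}]\le n\pi_BE_B[v_{B'}]\le n^{-c}. \tag{C.6}
$$
Take a small $\gamma>0$ and split $n\pi_BE_B[v_{B'}]$ over four regions. Powers of $\ln n$ are omitted.

1. On $|x|\le R^{1-\gamma}$, (C.2) gives a contribution $\lesssim R^{-\gamma(S-2\omega)}$.
2. On $|x|>R^{1+\gamma}$, the bound $v_{B'}\le M$ gives $\lesssim R^{-\gamma\omega}$.
3. For intermediate $|x|$ and $|y-B'x|\ge R^{\varepsilon/2}$, (C.2) gives $\lesssim R^{\gamma(S-2\omega)-\varepsilon/2}$.
4. In the remaining region, either $|y-Bx|\ge R^{\varepsilon/2}$ or $|(B-B')x|\le2R^{\varepsilon/2}$. Under $P_B$, the vector $x$ is spherically symmetric and independent of $y-Bx$. Given $|x|$, these two events have probabilities $\lesssim R^{-\tau\varepsilon/2}$ and $\lesssim R^{\gamma-\varepsilon/2}$. The contribution is $\lesssim R^{\gamma\omega}$ times their sum.

For small $\gamma$ all the exponents are negative, which proves (C.6).

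*Second moment.* Put $L_B=\sum_i\ln\{(1+v_B(Z_i))/(1+\bar v_B)\}$. Under $Q_B^n$, its mean is $(1-2\varepsilon)\ln N$. By (C.3), its variance is at most
$$nE[(1+v_B)\ln^2(1+v_B)]\le(1+M)\,nE[v_B\ln(1+v_B)]\lesssim M\ln n=o(\ln^2n).$$
Define
$$Y_k=\sum_{B\in\mathcal B_k}e^{L_B}\,1\{(1-3\varepsilon)\ln N\le L_B\le(1-\varepsilon)\ln N\}.$$
A change of measure and Chebyshev's inequality give $EY_k\sim N$. Since $Ee^{L_B+L_{B'}}\le\exp(nE[v_Bv_{B'}])$, (C.6) gives $EY_k^2\le N^{2-\varepsilon}+(1+o(1))N^2$. Hence w.h.p. every $Y_k$ is positive, and there are $B_k\in\mathcal B_k$ with $L_{B_k}\ge(1-3\varepsilon)\ln N$.

*Combining the components.* For non-negative numbers $v_k$,
$$\ln\Big(1+\sum_kv_k\Big)\ge\sum_k\ln(1+v_k)-\sum_{k<l}v_kv_l.$$
By (A.3), (C.6) and a union bound, w.h.p. $\sum_i(v_Bv_{B'})(Z_i)\le CM^2$ for all distinct selected pairs. Moreover, by (C.3),
$$n\{\pi_B-\ln(1+\bar v_B)\}\le nE(\pi_Bw_B-M)_++n\pi_B^2=o(\ln n).$$
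Inserting these bounds in (C.1) gives, w.h.p.,
$$\Lambda_G\ge m(1-3\varepsilon)(1-\varepsilon)\frac{pq}S\ln n-o(\ln n).$$

### C.3 Interpolating remote observations

Put $\pi=n^{-(S-\omega)/S}$, so that $n\pi^{1+\beta}=1$. Put $r=n^{1/s-\varepsilon}$, with $0<\varepsilon<1/s-1/S$. Take a $(1/r)$-net of $\{\|B\|\le\rho\}$ of polynomial size. For $B_1,\dots,B_m$ in this net, let
$$u=\pi\sum_kw_{B_k},\qquad u^*=\ln\{1+\min(u,1)\}.$$
Both $u-u^*$ and $(u^*)^2$ are at most $\min(u,u^2)$. So (C.3) gives $nEu^*\ge nm\pi-C$ and $nE(u^*)^2\le C$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$, with the exponential Markov inequality, yields
$$P\Big(\sum_iu^*(Z_i)\le nEu^*-t\Big)\le e^{-t^2/(2C)}.$$
Take $t=(\ln n)^{2/3}$. Then w.h.p. $\sum_iu^*(Z_i)\ge nm\pi-o(\ln n)$, simultaneously for all choices from the net.

By (C.4), $nP(rW_j)\asymp nr^{-s}\to\infty$. So w.h.p. there are $m$ disjoint groups of observations, each with one point in every $rW_j$. If the balls are small enough, each group lies on a hyperplane $y=Bx$ with $\|B\|\le\rho$. Let $B_k$ be the net point nearest to the slope of the $k$th group.

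By (C.4), $u\gtrsim\pi r^{S-\omega}$ at these $mp$ observations. At every observation, $u^*\le\min\{\ln2,\ln(1+u)\}$. Hence (C.1) gives, w.h.p.,
$$\Lambda_G\ge mp(S-\omega)\Big(\frac1s-\frac1S-\varepsilon\Big)\ln n-o(\ln n).$$
Here $1/s-1/S=q/(sS)$. Letting $\varepsilon\downarrow0$ in both constructions proves the theorem. $\square$

## D Proof of Theorem 3

By (A.4), it suffices to bound $L(f)$ for $f=f_\psi$ with $\psi\in\mathcal G^*$. All estimates below are uniform over $\mathcal G^*$.

Under (A5), call the first $G_0$ fitted components, labelled as in (A.5), *principal*, and call the others *surplus*. To obtain the bound that does not assume (A5), call all $G$ components surplus. With $m$ surplus components and small $\varepsilon>0$, we show that w.h.p.
$$\max_{\mathcal G^*}L(f_\psi)\le\{mc^*+O(\varepsilon)\}\ln n.$$
The proof replaces $f$ by a member of a linear space of bounded dimension, and then counts the spaces needed.

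### D.1 A constraint on the fitted slopes

Put $t_k=\min_g\|B_k-B_g^0\|$, and let $g(k)$ attain the minimum. For a principal component we can take $g(k)=k$.

**Lemma D.1.** *Uniformly over $\psi\in\mathcal G^*$, $k$ and $r$ with $t_kr\ge n^\varepsilon$,*
$$n\pi_kr^{-\nu_k}\le n^{o(1)}\Big[1+\Big\{n\sum_gr^{-\nu_g^0}\big(\|B_k-B_g^0\|\,r\big)^{-q-\kappa_g^0}\Big\}^{1/2}\Big].$$

*Proof.* Call the left side $W$. We may assume $W\ge1$, so that $r\le n^{1/\omega}$. For small $c$, the set
$$\mathcal X=\{x:\ r\le|x|\le2r,\ \ |(B_k-B_g^0)x|\ge c\|B_k-B_g^0\|r\ \text{ for all }g\}$$
has volume $\asymp r^p$.

Fix $\gamma>0$ with $2G\gamma<\varepsilon$, and an integer $N>(1+p/\omega)/\gamma$. Choose a bounded function $\chi$ on $\mathbb R^q$ that vanishes outside the unit ball, equals one on the ball of radius $1/2$, and is orthogonal to all polynomials of degree less than $N$. A suitable polynomial on the remaining annulus achieves this.

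Fix $x\in\mathcal X$. For some $l\in\{0,\dots,G-1\}$, the interval $(n^{2l\gamma},n^{2(l+1)\gamma}]$ contains none of the distances $|(B_j-B_k)x|$, $j\ne k$. Put $\sigma=n^{(2l+1)\gamma}$. Integrate $\chi((y-B_kx)/\sigma)$ against the conditional density of a fitted or true component with slope $B$. There are two cases.

- If $|(B-B_k)x|\le\sigma n^{-\gamma}$, the integral is $1+o(1)$. This includes component $k$.
- Otherwise $\Delta:=|(B-B_k)x|>\sigma n^\gamma$. This includes every true component. On the support of the test function, the $N$th derivatives of the conditional density are $\lesssim\Delta^{-q-N}$. By Taylor's formula, the integral is $O(n^{-N\gamma})$.

The coefficient of component $k$ is $\pi_kh_p(x;\mu_k,\Sigma_k,\nu_k)\gtrsim W/(nr^p)\ge n^{-1-p/\omega}$, which dominates all terms of the second kind. The other terms of the first kind are non-negative. With $\mathcal E=\{x\in\mathcal X,\ |y-B_kx|\le n^{2G\gamma}\}$, it follows that
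$$\frac Wn\lesssim\int_{\mathcal E}|f-f_0|\le H^2(f)+2H(f)\sqrt{P(\mathcal E)}.$$
By (A.1), $P(\mathcal E)$ is at most $Cn^{2Gq\gamma}$ times the sum in the statement. Since $nH^2(f)\lesssim\ln n$ and $\gamma$ is arbitrarily small, the lemma follows. $\square$

We now attach to each component two numbers $R_k$ and $T_k$ such that
$$
t_kR_k\le T_k. \tag{D.1}
$$

For a surplus component, let $T_k=n^{1/S+3\varepsilon}$. Let $R_k$ be the least power of two that is at least $n^\varepsilon\max\{1,(n\pi_k)^{1/\nu_k}\}$. If $t_k>0$, apply Lemma D.1 with $r=n^{1/S}/t_k\gtrsim n^{1/S}$. The sum there is $O(1/n)$, so $(n\pi_k)^{1/\nu_k}\le n^{o(1)}r$. This gives (D.1).

For a principal component, let $\alpha_k=\max(\nu_k^0,2\nu_k^0-S)$, $R_k=n^{1/\alpha_k+\varepsilon}$ and $T_k=n^{3\varepsilon}$. If (D.1) failed, Lemma D.1 would apply with $r=n^{1/\alpha_k-\varepsilon}$. By (A5), true components with the same slope have the same $\nu_g^0$, so the sum is $\lesssim r^{-\nu_k^0}+r^{-S}$. By (A.5), the left side is $n^{1+o(1)}r^{-\nu_k^0}$. The lemma would then give
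$$n^{\varepsilon\alpha_k}=\min\big(nr^{-\nu_k^0},\,nr^{S-2\nu_k^0}\big)\le n^{o(1)},$$
a contradiction.

Say that a principal component is of *type 1* if $\nu_k^0\le q$, of *type 2* if $q<\nu_k^0\le S$, and of *type 3* if $\nu_k^0>S$. The definition of $R_k$ gives
$$
nR_k^{S-2\nu_k}\le n^{-c}\ \text{ for type 3},\qquad n\pi_kR_k^{-\nu_k}\le n^{-c}\ \text{ for all other components}. \tag{D.2}
$$

### D.2 Near and far parts

Let $\check B_k$ be a point of the lattice $(n^{-\varepsilon}/R_k)\mathbb Z^{q\times p}$ nearest to $B_k$. By (D.1),
$$
\|\check B_k-B_{g(k)}^0\|\le2T_k/R_k. \tag{D.3}
$$
Let $\check\xi_k$ be the point nearest to $\xi_k$ in a fixed $n^{-\varepsilon}$-net of size $n^{O(\varepsilon)}$. Call $(g(k),R_k,\check B_k,\check\xi_k)_{k\le G}$ the *label* of $\psi$. Define
$$A_k=\{z\in\mathcal Z:|x|>R_k\langle y-\check B_kx\rangle\},\qquad F_k=\pi_k\varphi_{\vartheta_k}1_{A_k}.$$
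The far part of $f$ is $F=\sum_kF_k$, and its near part is $f^N=f1_{\mathcal Z}-F$.

On $\mathcal Z\setminus A_k$ we have $\|B_k-\check B_k\|\,|x|\lesssim n^{-\varepsilon}\langle y-\check B_kx\rangle$. By (A.2), along the segment from $(\check B_k,\check\xi_k)$ to $\vartheta_k$, the $j$th derivative of $\varphi_\vartheta$ is $\lesssim(n^{-\varepsilon}\ln n)^j\varphi_\vartheta$ on this set. As in Section B, Taylor expansion gives a function $f^T$ with
$$
f^N\le f^T\le(1+1/n)f^N. \tag{D.4}
$$
It lies in a linear space of bounded dimension that depends only on the label.

On $A_k$ we have $|y|\lesssim|x|$, hence $f_0\gtrsim|x|^{-p-S}$. We also have there
$$
|x|>R_k,\qquad|y-B_{g(k)}^0x|\le3T_k|x|/R_k. \tag{D.5}
$$
By (A.1) and (D.2), a component of type 3 satisfies $F_k\le n^{-c}f_0$ and $n\int F_k^2/f_0\le n^{-c}$. Every other component satisfies $n\int F_k\le n^{-c}$.

Split $\mathcal Z$ into
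$$\mathcal Z_1=\{F\le\eta f_0/2\},\qquad\mathcal Z_2=\{\eta f_0/2<F\le\eta f^N/8\},\qquad\mathcal Z_3=\mathcal Z\setminus(\mathcal Z_1\cup\mathcal Z_2),$$
and put $\delta=F1_{\mathcal Z_1}$. On $\mathcal Z_1$ each $F_k$ is at most $f_0$. On $\mathcal Z_2\cup\mathcal Z_3$ the largest $F_k$ is not of type 3. Therefore
$$
n\int\frac{\delta^2}{f_0}+n\int(F-\delta)\le n^{-c}. \tag{D.6}
$$

### D.3 Four properties of the sample

Put $a=(1-\eta)\int\delta$, $v=(1-\eta)\delta/(\eta f_0)\in[0,1/2]$ and $U=n^{1/s+3\varepsilon}$. W.h.p. the sample lies in $\mathcal Z$ and the following hold for all $\psi\in\mathcal G^*$.

**(E1)** $-\eta\sum_i\ln\{1-v(Z_i)\}\le na+C$.

Indeed, $E\prod_i\{1-v(Z_i)\}^{-1}\le\exp(nEv+2nEv^2)$. Here $\eta Ev=a$, and $nEv^2\to0$ by (D.6). Apply Markov's inequality and a union bound over at most $n^K$ parameters, recalling that $\eta\ln n=1$.

**(E2)** At most $C\ln n$ observations lie in $\mathcal Z_2$.

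On $\mathcal Z_2$ we have $f\ge4f_0$, so $P(\mathcal Z_2)\le H^2(f)$. Apply (A.3) and a union bound.

**(E3)** Every observation satisfies $|x|\le U$ or $\min_g|y-B_g^0x|\le U$.

Under true component $g$, the vectors $x$ and $y-B_g^0x$ are independent. So the expected number of exceptions is $\lesssim nU^{-s}\to0$.

**(E4)** If $k$ is of type 1, no observation satisfies (D.5).

For such $k$, the set defined by (D.5) does not depend on $\psi$. A true component with $\nu_g^0\ge\nu_k^0$ contributes an expected number $\lesssim nR_k^{-\nu_k^0}\to0$ of observations to it.

For any other $g$, the matrix $\Delta=B_g^0-B_k^0$ has full rank by (A5). Put $\theta=3T_k/R_k\to0$ and $\zeta=y-B_g^0x$. On a shell $r<|x|\le2r$, (D.5) requires $|\Delta x+\zeta|\le2\theta r$. If $\Delta$ has rank $q$, then for given $\zeta$ this confines $x$ to a set of volume $\lesssim\theta^qr^p$. If $\Delta$ has rank $p$, then for given $x$ it confines $\zeta$ to a ball of radius $2\theta r$ at distance $\asymp r$ from the origin.

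In both cases the probability under component $g$ is $\lesssim\theta^qr^{-\nu_g^0}$. Summing over dyadic shells and using $nR_k^{-q}\le1$, the expected number is $\lesssim n^{3q\varepsilon}R_k^{-\omega}$. This tends to zero for small $\varepsilon$.

From now on assume that these events occur.

### D.4 Describing the far part by a few observations

Assign each observation in $\mathcal Z_3$ to a component whose $F_k$ is largest there. By (E4) and the bound for type 3, this component is surplus or of type 2. Call components of these two kinds *active*.

Let $\omega_k=\omega$ for a surplus component and $\omega_k=(q+\nu_k^0)/2$ for one of type 2, so that $\omega_k\le\nu_k$. Define
$$\Phi_k(z)=\frac{C\ln n}{nR_k^p}\Big(\frac{|x|}{R_k}\Big)^{-p-\omega_k}\,1\Big\{\text{(D.5) holds and }\min_g|y-B_g^0x|\le CU\Big\}.$$
At an observation assigned to $k$, we have $f+f_0\le11GF_k/\eta$ and $|y|\lesssim|x|$. By (A.1), (D.2) and (E3), with $C$ large,
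$$
f+f_0\le\Phi_k\quad\text{at every observation assigned to }k. \tag{D.7}
$$
Integrating first over $y$ gives
$$n\int\Phi_k\lesssim\ln n\int_1^\infty u^{-\omega_k-1}\min(T_ku,U)^q\,du.$$
For a surplus component this is $\lesssim(\ln n)^2T_k^q(U/T_k)^{(q-\omega)_+}$. For type 2 it is $\lesssim T_k^q\ln n$, because $\omega_k>q$. Since $c^*/p=q/S+(q-\omega)_+(1/s-1/S)$,
$$
M_k:=T_k^q+n\int\Phi_k\le\begin{cases}n^{c^*/p+O(\varepsilon)}&\text{for a surplus component},\\ n^{O(\varepsilon)}&\text{for type 2}.\end{cases} \tag{D.8}
$$

Next we use a basis of maximal determinant, as in the barycentric spanners of Awerbuch and Kleinberg (2008). For active $k$, list the vectors $R_ke_1,\dots,R_ke_p$, together with $x_i/\langle y_i-B_kx_i\rangle$ for each observation assigned to $k$. Select $p$ of them with the largest absolute determinant. By Cramer's rule, every listed vector is a combination of the selected ones with coefficients in $[-1,1]$.

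Call the selected observations *pivots*. Define $\tilde B_k$ by $\tilde B_kx_i=y_i$ at the pivots and $\tilde B_ke_l=\check B_ke_l$ in the selected coordinate directions. Then $|(\tilde B_k-B_k)b|\le1$ for each selected vector $b$, and so $|(\tilde B_k-B_k)b|\le p$ for each listed one. Hence
$$
\|\tilde B_k-\check B_k\|\le C/R_k, \tag{D.9}
$$
and $\langle y_i-\tilde B_kx_i\rangle\le(p+1)\langle y_i-B_kx_i\rangle$ at all observations assigned to $k$. At these observations, (A.1) and (D.2) give $F\le\tilde F_k$, where
$$\tilde F_k(z)=\frac C{nR_k^p}\Big(\frac{|x|}{R_k}\Big)^{-p-\omega}\langle y-\tilde B_kx\rangle^{-q-\omega}\,1\{|x|>R_k\},\qquad\int\tilde F_k\lesssim\frac1n.$$

### D.5 Reduction to a linear family

Put
$$\tilde f=(1-\eta)f^T+\eta f_0+\sum_{k\text{ active}}\tilde F_k,\qquad\bar f=\tilde f\Big/\int\tilde f.$$
By (D.4) and (D.6),
$$\tilde f-f_0=(1-\eta)(f-f_0)-(1-\eta)\delta+u,\qquad\int|u|\lesssim1/n.$$
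In particular, $\int\tilde f\le1-a+C/n$.

For any non-negative $f_1$, we have $H^2(f_1)\asymp\mathcal H(f_1-f_0)$, where $\mathcal H(u)=\int u^2/(f_0+|u|)$. Also $\mathcal H(u_1+u_2)\le4\mathcal H(u_1)+4\mathcal H(u_2)$. Together with (D.6), this gives $nH^2(\tilde f)\lesssim\ln n$. Normalisation at most doubles $H$, so
$$
nH^2(\bar f)\lesssim\ln n. \tag{D.10}
$$

Now let $f_2=(1-\eta)f+\eta(1-v)f_0=(1-\eta)(f-\delta)+\eta f_0$. Concavity of $L$ and (E1) give
$$(1-\eta)L(f)\le L(f_2)+na+C.$$
At observations in $\mathcal Z_1\cup\mathcal Z_3$ we have $f_2\le\tilde f$. On $\mathcal Z_2$ we have $f_2\le(1+\eta)\tilde f$, and by (E2) these factors add only $O(1)$ to the log-likelihood. At the pivots we use (D.7) instead.

Let $J$ be the set of all pivots, so that $|J|\le Gp$, and let $k(i)$ be the component of pivot $i$. Let $L'$ be defined like $L$ from the remaining observations. Since $(n-|J|)\ln\int\tilde f\le-na+C$, we obtain
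$$
(1-\eta)L(f)\le L'(\bar f)+\sum_{i\in J}\ln\frac{\Phi_{k(i)}(Z_i)}{f_0(Z_i)}+C. \tag{D.11}
$$

### D.6 Counting

The last step is a weighted form of the union bound for sample compression (Floyd and Warmuth, 1995). A *description* consists of a label satisfying (D.3) and, for each active $k$, a list of $j_k\le p$ observation indices and $p-j_k$ coordinate directions. The lists of indices are disjoint.

Call a description *admissible* if, for each active $k$:

- the chosen covariate vectors and directions form a basis;
- the resulting $\tilde B_k$ satisfies (D.9);
- $\Phi_k\ge f_0$ at the chosen observations.

The description constructed in Section D.4 is admissible.

Fix a description and condition on its pivots. This determines whether it is admissible. It also determines a linear space of bounded dimension that contains $f_0$ and every $\bar f$ with that description. Let $t\le K'\ln n$ for a fixed $K'$. By (D.10), Lemma A.2 applies to the remaining observations, with threshold $t-\sum_J\ln(\Phi_{k(i)}/f_0)\le t$.

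Sum over descriptions. By (D.11), the probability that $(1-\eta)\max_{\mathcal G^*}L>t+C$ is at most
$$
o(1)+C(\ln n)^De^{-t}\sum_{\text{descriptions}}E\Big[1\{\text{admissible}\}\prod_{i\in J}\frac{\Phi_{k(i)}(Z_i)}{f_0(Z_i)}\Big], \tag{D.12}
$$
where $D$ depends on $\varepsilon$ but not on $n$.

The sum is bounded by a product with one factor for each component. Each component has $n^{O(\varepsilon)}$ choices of $(g(k),R_k,\check\xi_k)$. An inactive component has $O((T_kn^\varepsilon)^{pq})=n^{O(\varepsilon)}$ choices of $\check B_k$.

For an active component, fix the values of its $j$ pivots and its $p-j$ directions. By (D.3), the corresponding columns of $\check B_k$ can be chosen in $O((T_kn^\varepsilon)^{q(p-j)})$ ways. They determine $\tilde B_k$, after which (D.9) leaves $O(n^{pq\varepsilon})$ choices of $\check B_k$. There are at most $n^j$ lists of indices, and integration over each pivot contributes $\int\Phi_k$. The factor of this component is therefore at most
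$$n^{O(\varepsilon)}\max_{0\le j\le p}T_k^{q(p-j)}\Big(n\int\Phi_k\Big)^j\le n^{O(\varepsilon)}M_k^p.$$

By (D.8), which is uniform over labels, the sum in (D.12) is at most $n^{mc^*+O(\varepsilon)}$. So (D.12) tends to zero for $t=(mc^*+C_1\varepsilon)\ln n$, with $C_1$ large and independent of $\varepsilon$. By (A.4),
$$\Lambda_G\le mc^*\ln n+o_P(\ln n).$$
Taking $m=G$ gives the first assertion of the theorem. Under (A5) we can take $m=G-G_0$. Together with Theorem 2 and $\Lambda_{G_0}\ge0$, this proves (2). $\square$

## Additional references

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.
- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Mach. Learn.* **35** 193–205.
- Cover, T. M. (1991). Universal portfolios. *Math. Finance* **1** 1–29.
- Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.* **21** 269–304.
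- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.
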